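\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On sharp rates of convergence for misspecified posterior distributions without exponential moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{SUMMARY}
\end{center}

We derive rates of convergence for the ordinary posterior in misspecified models with independent, identically distributed data and square integrable log likelihood ratios. No $\alpha$-covering, convexity or exponential moment is assumed, and the Kullback-Leibler minimizer need not be unique. Suppose that the log likelihood ratios have bracketing entropy $O(u^{-\gamma})$, $\gamma\ne2$, and put $\epsilon_n=\max(n^{-1/(2+\gamma)},n^{-1/4})$. Then the excess Kullback-Leibler divergence under the posterior is $O(\epsilon_n^2)$ whenever the prior mass condition holds at that rate. For every prior, the posterior also has radius $O(\epsilon_n)$ about a random centre, in a distance based on log likelihood ratios. More generally, under power-law conditions on the entropy, the decay of the prior, and the variance and upper tail of the log likelihood ratios, we determine the exact worst-case exponent of the rate. The proofs use a martingale indexed by the scale of the covering, and a different $\alpha$ at each scale.

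\vspace{0.1in}
\noindent\textit{Some key words}: $\alpha$-covering; Bayesian nonparametrics; Chaining; Heavy tails; Misspecification.

\section{INTRODUCTION}

A likelihood is often chosen for convenience, and the distribution $P_0$ of the data then lies outside the model $\cP$. Given a prior $\Pi$, one still computes the posterior
\[
\Pi^n(B)=\frac{\int_B\prod_{i=1}^np(X_i)\,d\Pi(P)}{\int\prod_{i=1}^np(X_i)\,d\Pi(P)},
\]
in the hope that it will find the best available approximations to $P_0$. Let $P^*$ minimize the Kullback-Leibler divergence from $P_0$ over $\cP$, and let $K(P)=E_0\log(p^*/p)$ be the excess divergence of $P$. We say that the rate of convergence is at least $\epsilon_n$ if
\[
\Pi^n(P:K(P)\ge M_n\epsilon_n^2)\rightarrow0\mbox{ in $P_0^n$ probability}
\]
for every $M_n\rightarrow\infty$.

In a well-specified model the rate, in Hellinger distance, is governed by entropy and prior mass (Ghosal et al., 2000; Shen \& Wasserman, 2001). Entropy of order $u^{-\gamma}$ and matching prior mass give $n^{-1/(2+\gamma)}$. Under misspecification the posterior may oscillate for ever (Berk, 1966) or settle on poor approximations (Gr\"unwald \& Langford, 2007), and the general rate theorems use a third ingredient. Kleijn \& van der Vaart (2006) cover the part of the model at distance about $\epsilon$ from $P^*$ by convex sets on which
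\begin{equation}\label{alpha}
-\log E_0(p/p^*)^\alpha\ge\epsilon^2/4
\end{equation}
for some $\alpha\in(0,1)$ that may depend on $P$, and construct tests. Lian (2007) fixes $\alpha$, calls the cover an $\alpha$-covering, and replaces the tests by the martingale of Walker (2003, 2004). Complexity then enters through the sum $\sum_j\Pi(A_j)^\alpha$ over the cover.

Condition (\ref{alpha}) is automatic, in a suitable distance, for convex models. Otherwise it is a strong assumption about the unknown $P_0$. For a normal likelihood fitted to Student errors the expectation in (\ref{alpha}) is infinite. At a second minimizer it is at least one, and the extension given by Kleijn \& van der Vaart treats finitely many minimizers. Much later work raises the likelihood to a power, which has to be small enough for the problem at hand (Zhang, 2006; Gr\"unwald \& Mehta, 2020; Syring \& Martin, 2023). For the ordinary posterior one can instead bound the likelihood ratio uniformly on a sieve, as in Shalizi (2009). A uniform bound also controls maximum likelihood, however, for which the general entropy bound is only $n^{-1/(2\gamma)}$ when $\gamma>2$; see Birg\'e \& Massart (1993).

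The purpose of this paper is to find what entropy and prior mass guarantee for the ordinary posterior once (\ref{alpha}) is dropped. We assume throughout that the log likelihood ratios are square integrable, and we measure their entropy with brackets in $L_2(P_0)$.

First, for $\gamma\ne2$, these two conditions alone give the rate $\max(n^{-1/(2+\gamma)},n^{-1/4})$. Thus, for $\gamma>2$, the usual rate holds without any version of (\ref{alpha}). The same bound holds for the radius of the posterior, and there even the prior mass condition is unnecessary.

Second, we identify the price of a partial failure of (\ref{alpha}), also for priors whose support is not compact. Suppose that $\log\sum_j\Pi(A_j)^\alpha=O(u^{-\gamma}\alpha^{-\lambda})$ for brackets of size $u$, that $E_0\log^2(p/p^*)=O(K^\beta+K)$ for some $\beta\in[0,1]$, and that the positive part of $\log(p_0/p^*)$, or an upper envelope of the log likelihood ratios, has $q\ge2$ moments. Given enough prior mass, the rate is $n^{-1/s}$, where
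\begin{equation}\label{s}
s=2+\gamma+(1-\kappa)(2+2\lambda-\gamma)_+,\qquad\kappa=\min\Big(\beta,\frac{q-2}{q-1}\Big),
\end{equation}
with a logarithmic factor if $\gamma=2+2\lambda$. For all values of the four parameters, we show that these conditions guarantee no rate of smaller order than $n^{-1/s}$, even if $P^*$ has prior probability at least one half. For $\lambda=0$, $\gamma<2$ and bounded ratios, (\ref{s}) is the exponent familiar from empirical risk minimization (Tsybakov, 2004). Losses due to heavy tails have been studied for least squares by Han \& Wellner (2019) and Kuchibhotla \& Patra (2022).

In \S2 we reduce the problem to a quantity involving one observation and one posterior draw. In \S3 we bound this quantity and obtain the rates, and in \S4 we prove that they are sharp. Examples follow in \S5 and a discussion in \S6.

\section{PRELIMINARIES}

Let $X_1,X_2,\ldots$ be independent with distribution $P_0$ and expectation $E_0$. The model $\cP$ is a standard Borel space, its members and $P_0$ have densities with respect to a common measure, and $p(x)$ is jointly measurable. We fix one minimizer $P^*$ and assume that
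\[
\ell_P=\log(p/p^*)\in L_2(P_0),\qquad K(P)=-E_0\ell_P\ge0\qquad(P\in\cP).
\]
Write $R_n(P)=\exp\sum_{i=1}^n\ell_P(X_i)$. The letters $C,c$ denote positive constants whose values may change.

To measure the radius of the posterior we use the semi-metric
\[
d^2(P,P')=E_0\min\Big\{1,\ \log^2\frac{p(X_1)p'(X_2)}{p'(X_1)p(X_2)}\Big\}.
\]
If the log ratios are uniformly bounded, $d^2$ is equivalent to the variance of $\log(p/p')$ under $P_0$. Our aim is to bound
\[
\cK_n=E_0\int K\,d\Pi^n,\qquad\cS_n=E_0\iint d^2(P,P')\,d\Pi^n(P)\,d\Pi^n(P').
\]
By Markov's inequality, $\cK_n=O(\epsilon_n^2)$ gives the rate $\epsilon_n$. Likewise, $\cS_n=O(\epsilon_n^2)$ implies that a ball of radius $M_n\epsilon_n$ about a posterior draw has posterior mass tending to one in probability.

A \emph{$u$-partition} is a countable measurable partition $\{A_j\}$ of $\cP$, up to a prior null set, for which there are functions $a_j\le b_j$ in $L_2(P_0)$ with
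\[
a_j\le\ell_P\le b_j\quad(P\in A_j),\qquad E_0(b_j-a_j)^2\le u^2.
\]
The cells need not be convex or separated from $P^*$. Having chosen a $u$-partition for each $u$ in use, we define
\[
J(u,\alpha)=\log\sum_j\Pi(A_j)^\alpha,\qquad H(u,D)=\inf_{0<\alpha\le1/2}\{\alpha D+J(u,\alpha)\}.
\]
The first is a bracketing form of the sums of Walker (2004) and Lian (2007), and of the Hausdorff $\alpha$-entropy of Xing \& Ranneby (2009). The second selects the best $\alpha$ at scale $u$.

Upper tails are measured as follows. Call a pair $b,\tau\ge0$ \emph{admissible} if there is a function $F_b\ge0$ with
\[
E_0F_b\le\tau,\qquad E_0\exp\{(\ell_P-b-F_b)_+\}\le1+\tau\quad(P\in\cP).
\]
Let $\Psi(h)$ be the infimum of $bh+\tau$ over admissible pairs. Both $\Psi$ and $H(u,\cdot)$ are nondecreasing, and since $J\ge0$,
\begin{equation}\label{sub}
\Psi(th)\le t\Psi(h),\qquad H(u,tD)\le tH(u,D)\qquad(t\ge1).
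\end{equation}

Now fix a set $A\subset\cP$ of positive prior mass on which $|\ell_P|$ has an envelope in $L_2(P_0)$; a finite union of cells will do. Let $\theta$ be a draw from $\Pi^n_A$, the posterior conditioned on $A$, and let $Q$ be its marginal distribution. We write $E$ for expectation over the data and $\theta$, KL for Kullback-Leibler divergence and $\cI$ for mutual information. Put
\[
D=\mathrm{KL}(Q,\Pi),\qquad\Gamma=E\ell_\theta(X_1)+EK(\theta)-\cI(\theta;X_1).
\]
The chain rule gives
\begin{equation}\label{chain}
\cI(\theta;X_1,\ldots,X_n)+D=E\,\mathrm{KL}(\Pi_A^n,\Pi)=nE\ell_\theta(X_1)-E\log\int_AR_n\,d\Pi,
\end{equation}
and the envelope makes every term finite. The observations are independent and enter the posterior symmetrically. Hence, for any function $S$ of $\theta$,
\begin{equation}\label{single}
n\,\cI(S;X_1)\le\cI(S;X_1,\ldots,X_n).
\end{equation}

The next lemma shows that it suffices to bound $\Gamma$. Its ingredients come from learning theory. The variational argument in part 1) is as in Zhang (2006), the use of a single observation is as in Bu et al.\ (2020), and identity (\ref{sym}) below is a conditional form of one in Aminian et al.\ (2021).

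\begin{lemma}\label{lem:info}
With the notation above, the following hold.

1) For every $\delta>0$, $\ EK(\theta)+D/n\le\Gamma+\delta-n^{-1}\log\Pi(P\in A:K(P)\le\delta)$.

2) $E_0\iint d^2\,d\Pi_A^n\,d\Pi^n_A\le224\,\Gamma$.

3) The index of the cell of the $u$-partition containing $\theta$ has Shannon entropy at most $2H(u,D)$.
\end{lemma}
\textit{Proof}. Restrict the last integral in (\ref{chain}) to $\{K\le\delta\}$. By Jensen's inequality, its expected logarithm is at least $\log\Pi(P\in A:K(P)\le\delta)-n\delta$. Together with (\ref{single}) this proves 1).

For 2), condition on $Z=(X_2,\ldots,X_n)$. Let $\mu$ be the posterior on $A$ given $Z$, let $\mu_x$ be its update by an observation $x$, and put $\bar\mu=\int\mu_x\,dP_0(x)$. Then
\[
\log\frac{d\mu_x}{d\bar\mu}(P)=\ell_P(x)-\log\int e^{\ell_{P'}(x)}d\mu(P')-\log\frac{d\bar\mu}{d\mu}(P).
\]
Integrate this against $P_0(dx)\mu_x(dP)$ and against $P_0(dx)\bar\mu(dP)$, and subtract. The last two terms are integrable, by the envelope and the inequality $\mathrm{KL}(\bar\mu,\mu)\le\int\mathrm{KL}(\mu_x,\mu)\,dP_0(x)$. They cancel because the two measures have the same marginals. Averaging over $Z$, we get
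\begin{equation}\label{sym}
E\,\mathrm{KL}(\mu_{X_1},\bar\mu)+E\,\mathrm{KL}(\bar\mu,\mu_{X_1})=E\ell_\theta(X_1)+EK(\theta).
\end{equation}
The first term is $\cI(\theta;X_1|Z)=\cI(\theta,Z;X_1)\ge\cI(\theta;X_1)$, so the second is at most $\Gamma$.

The squared Hellinger distance $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is a squared Hilbert space distance and is bounded by KL. If $Y$ is a new observation, then $\mu_{X_1}$ and $\mu_Y$ are independent and identically distributed given $Z$, and therefore
\[
Ed_H^2(\mu_{X_1},\mu_Y)\le2Ed_H^2(\mu_{X_1},\bar\mu)\le2\Gamma.
\]
Put $\xi_y=\log(d\mu_y/d\mu_{X_1})$. Since $\min(1,\log^2t)\le7(\sqrt t-1)^2$, we have $E\min\{1,\xi_Y^2(\theta)\}\le14\Gamma$. Take a second posterior draw $\theta'$ and a second new observation $Y'$. The logarithm in the definition of $d(\theta,\theta')$, evaluated at $(Y,Y')$, equals
\[
\xi_Y(\theta)-\xi_{Y'}(\theta)-\xi_Y(\theta')+\xi_{Y'}(\theta').
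\]
Thus $Ed^2(\theta,\theta')\le16\times14\,\Gamma$, which is 2).

For 3), write $q_j=Q(A_j)$ and $\pi_j=\Pi(A_j)$. Jensen's inequality gives $\sum q_j\log(\pi_j^\alpha/q_j)\le J(u,\alpha)$ and $\sum q_j\log(q_j/\pi_j)\le D$. Adding $\alpha$ times the second inequality to the first, we obtain $(1-\alpha)\sum q_j\log(1/q_j)\le\alpha D+J(u,\alpha)$. $\Box$

\section{RATES OF CONVERGENCE}

Walker's martingale reveals the observations one at a time. We keep a single observation and reveal $\theta$ one scale at a time. Fix $u_0>0$ and an integer $m\ge0$, and put $u_l=2^{-l}u_0$. For $0\le l\le m$, let $S_l$ be the index of the cell of the $u_l$-partition containing $\theta$, and let $nh_l$ be its Shannon entropy.

Let $\EE$ denote expectation when $(x,\theta)$ has the product distribution $P_0\times Q$, and let $\rho$ be the density of the actual distribution of $(X_1,\theta)$ with respect to this product. Define
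\[
\cF_l=\sigma(x,S_0,\ldots,S_l),\qquad\rho_l=\EE(\rho|\cF_l)\quad(0\le l\le m),\qquad\rho_{m+1}=\rho.
\]
Then $(\rho_l)$ is a nonnegative martingale and $\EE(\rho|x)=1$. The function $\phi(t)=t\log t-t+1$ satisfies
\begin{equation}\label{phi}
(\sqrt t-1)^2\le\phi(t),\qquad zt\le\phi(t)+e^z-1\qquad(t\ge0,\ z\in\mathbb{R}).
\end{equation}
The numbers $i_l=\EE\phi(\rho_l)=\cI(S_0,\ldots,S_l;X_1)$ increase with $l$. By (\ref{single}), (\ref{phi}) and the inequality $t\le12(\sqrt t-1)^2$ for $t\ge2$,
\begin{equation}\label{il}
i_l\le h_0+\cdots+h_l,\qquad\EE(\sqrt{\rho_l}-1)^2\le i_l,\qquad\EE\rho_l1_{\{\rho_l>2\}}\le12\,i_l.
\end{equation}
Writing $\ell$ for $\ell_\theta(x)$, we have
\[
\Gamma=\EE\ell(\rho-1)-\EE\phi(\rho).
\]

Chaining has been combined with information bounds by Audibert \& Bousquet (2007) and Asadi et al.\ (2018), for bounded or sub-Gaussian processes. The next lemma requires only second moments of the brackets. In its proof, stopping the martingale plays the part of the adaptive truncation of Ossiander (1987). The term $\EE\phi(\rho)$ then pays for all scales below $u_m$, at the cost of a remainder of order $u_m^2$. The remainder in a bracketing bound for the supremum would be of order $u_m$.

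\begin{lemma}\label{lem:mart}
If $h_0,\ldots,h_m$ are finite, then
\[
\Gamma\le5(h_0\EE\ell^2)^{1/2}+12\Psi(h_0)+47\sum_{l=0}^mu_l\sqrt{h_l}+3u_m^2.
\]
\end{lemma}
\textit{Proof}. Let $\nu$ be the first $l\le m$ with $\rho_l>2$, and let $\nu=m+1$ if there is none. Then
\begin{eqnarray}
\rho-1&=&(\rho-1)1_{\{\nu=0\}}+(\rho_0-1)1_{\{\nu>0\}}\nonumber\\
&&{}+\sum_{l=1}^{m+1}(\rho_l-\rho_{l-1})1_{\{\nu\ge l\}}+\sum_{l=1}^m(\rho-\rho_l)1_{\{\nu=l\}}.\label{dec}
\end{eqnarray}
We multiply by $\ell$ and bound the expectations in turn.

Take an admissible pair $(b,\tau)$ and put $U=(\ell-b-F_b)_+$, so that $\ell\le b+F_b+U$. We have $\EE\rho1_{\{\nu=0\}}=\EE\rho_01_{\{\rho_0>2\}}\le12i_0$ and $\EE F_b\rho=E_0F_b\le\tau$. Applying (\ref{phi}) to $U\rho$ gives
\begin{equation}\label{t1}
\EE\ell\rho1_{\{\nu=0\}}\le12bi_0+2\tau+\EE\phi(\rho)1_{\{\nu=0\}}.
\end{equation}
Also $\EE1_{\{\nu=0\}}\le6i_0$, and $|\rho_0-1|\le(1+\sqrt2)|\sqrt{\rho_0}-1|$ on $\{\nu>0\}$. By the Cauchy-Schwarz inequality,
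\begin{equation}\label{t2}
-\EE\ell1_{\{\nu=0\}}+\EE\ell(\rho_0-1)1_{\{\nu>0\}}\le5(i_0\EE\ell^2)^{1/2}.
\end{equation}

The bracket of the cell $S_{l-1}$ has $\cF_{l-1}$-measurable endpoints, and its width $\Delta_{l-1}$ satisfies $\EE\Delta_{l-1}^2\le u_{l-1}^2$. Truncating the endpoints at the envelope on $A$ makes them integrable against each $\rho_k$. The $l$th terms of both sums in (\ref{dec}) have conditional mean zero given $\cF_{l-1}$. In these terms we may therefore subtract either endpoint from $\ell$.

In the first sum we subtract the upper endpoint. Since $\rho_{l-1}\le2$ on $\{\nu\ge l\}$,
\begin{eqnarray*}
\EE\ell(\rho_l-\rho_{l-1})1_{\{\nu\ge l\}}&\le&\EE\Delta_{l-1}(\rho_{l-1}-\rho_l)_+1_{\{\nu\ge l\}}\\
&\le&3\,\EE\Delta_{l-1}\big(|\sqrt{\rho_{l-1}}-1|+|\sqrt{\rho_l}-1|\big)1_{\{\nu\ge l\}}.
\end{eqnarray*}
For $l\le m$ this is at most $6u_{l-1}\sqrt{i_l}$. For $l=m+1$ it is at most
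\begin{equation}\label{t3}
3u_m\sqrt{i_m}+3u_m\big(\EE\phi(\rho)1_{\{\nu>0\}}\big)^{1/2}\le3u_m\sqrt{i_m}+3u_m^2+\EE\phi(\rho)1_{\{\nu>0\}}.
\end{equation}

In the second sum we subtract the lower endpoint, and find
\begin{eqnarray*}
\EE\ell(\rho-\rho_l)1_{\{\nu=l\}}&\le&\EE\Delta_{l-1}\rho1_{\{\nu=l\}}\ =\ \EE\Delta_{l-1}\rho_l1_{\{\nu=l\}}\\
&\le&\big(\EE\Delta_{l-1}^2\rho_l1_{\{\nu\ge l\}}\big)^{1/2}\big(\EE\rho_l1_{\{\rho_l>2\}}\big)^{1/2}\ \le\ 5u_{l-1}\sqrt{i_l}.
\end{eqnarray*}
In the last step the martingale property replaces $\rho_l$ in the first factor by $\rho_{l-1}\le2$.

The terms containing $\phi(\rho)$ in (\ref{t1}) and (\ref{t3}) add up to exactly $\EE\phi(\rho)$. Collecting the bounds and minimizing over $(b,\tau)$, we obtain
\[
\Gamma\le5(i_0\EE\ell^2)^{1/2}+12\Psi(i_0)+11\sum_{l=1}^mu_{l-1}\sqrt{i_l}+3u_m\sqrt{i_m}+3u_m^2.
\]
Finally, substitute $\sqrt{i_l}\le\sum_{k\le l}\sqrt{h_k}$. The coefficient of $\sqrt{h_k}$ arising from the third and fourth terms is at most $44u_k+3u_k$. $\Box$

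We first apply the lemma to a model of finite entropy. Let $N(u)$ be the smallest number of cells in a $u$-partition.

\begin{theorem}\label{th:entropy}
Suppose that $N(u)<\infty$ for all $u>0$, and put
\[
\omega_n=\inf_{u>0}\Big\{u^2+\frac1{\sqrt n}\int_u^\infty\sqrt{\log N(t)}\,dt\Big\}.
\]
There is a universal constant $C$ such that, for every prior, every $n$ and every $\delta>0$,
\[
\cS_n\le C\omega_n,\qquad\cK_n\le C\omega_n+\delta-n^{-1}\log\Pi(K\le\delta).
\]
If $\log N(u)=O(u^{-\gamma})$, then $\omega_n$ is $O(n^{-1/2})$ for $\gamma<2$, $O(n^{-1/2}\log n)$ for $\gamma=2$, and $O(n^{-2/(2+\gamma)})$ for $\gamma>2$. If the functions $\ell_P$ are uniformly bounded, the two inequalities hold with these orders in place of $\omega_n$ as soon as the ordinary $L_2(P_0)$ entropy of $\{\ell_P\}$ is $O(u^{-\gamma})$.
\end{theorem}
\textit{Proof}. Finitely many brackets are contained in a single one, so $N(u_0)=1$ for some $u_0$ and we may take $A=\cP$. Use minimal partitions. Then $h_0=0$ and $nh_l\le\log N(u_l)$. Taking for $F_b$ the excess of the envelope over $b$, and letting $b\rightarrow\infty$, shows that $\Psi(0)=0$. Given $u$, let $m$ be the first index with $u_m\le4u$. Lemma \ref{lem:mart} gives
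\[
\Gamma\le\frac{94}{\sqrt n}\int_u^\infty\sqrt{\log N(t)}\,dt+48u^2,
\]
and the two inequalities follow from Lemma \ref{lem:info}. The stated orders come from $u=n^{-1/(2+\gamma)}$.

Suppose now that $|\ell_P|\le b$. Take $u_0=2b$ with the trivial partition, and partitions into sets of $L_2(P_0)$ diameter at most $u_l$, so that $\rho_0=1$ and $i_l\le Cu_l^{-\gamma}/n$. The functions $\ell_l=\EE(\ell|\cF_l)$ satisfy $\EE(\ell-\ell_l)^2\le u_l^2$, and
\[
\EE\ell(\rho-1)=\sum_{l=1}^m\EE(\ell_l-\ell_{l-1})(\rho_l-1)+\EE(\ell-\ell_m)(\rho-1).
\]
In the sum write $\rho_l-1=2(\sqrt{\rho_l}-1)+(\sqrt{\rho_l}-1)^2$, and in the last term use (\ref{phi}). This yields
\[
\Gamma\le\sum_{l=1}^m\big(2u_{l-1}\sqrt{i_l}+2bi_l\big)+e^{2b}u_m^2.
\]
It remains to take $u_m$ of order $n^{-1/(2+\gamma)}$. $\Box$

The bound for $\cS_n$ does not use $K\ge0$. It therefore holds even if there is no minimizer, with any member of $\cP$ in the role of $P^*$.

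To go below $n^{-1/4}$, and to allow infinite partitions, we start the martingale at a finer scale and let the prior control the entropies.

\begin{theorem}\label{th:main}
Let $v$ be a nonnegative, nondecreasing, concave function on $[0,\infty)$ with $E_0\ell_P^2\le v(K(P))$ for all $P\in\cP$. For $\epsilon>0$ and scales $u_0,\ldots,u_m$ as above, put $H_l=H(u_l,n\epsilon^2)$. Suppose that

1) $\displaystyle\Big(\frac{v(\epsilon^2)H_0}{n}\Big)^{1/2}+\Psi\Big(\frac{H_0}n\Big)+\sum_{l=0}^mu_l\Big(\frac{H_l}n\Big)^{1/2}+u_m^2\le\frac{\epsilon^2}{140}$,

2) $\Pi(K\le\epsilon^2)\ge e^{-n\epsilon^2}$.

\noindent Then $\cK_n\le6\epsilon^2$ and $\cS_n\le672\epsilon^2$.
\end{theorem}
\textit{Proof}. Let $A$ be a finite union of cells of the $u_0$-partition, so large that $\Pi(A\cap\{K\le\epsilon^2\})\ge e^{-2n\epsilon^2}$. Define the finite number
\[
t=\max\big[1,\{EK(\theta)+D/n\}/\epsilon^2\big].
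\]
Part 3) of Lemma \ref{lem:info} and (\ref{sub}) give $h_l\le2tH_l/n$. Concavity gives $\EE\ell^2\le v(t\epsilon^2)\le tv(\epsilon^2)$. By Lemma \ref{lem:mart}, (\ref{sub}) and condition 1),
\[
\Gamma\le67t\epsilon^2/140\le t\epsilon^2/2.
\]
Part 1) of Lemma \ref{lem:info}, with $\delta=\epsilon^2$, now gives $EK(\theta)+D/n\le t\epsilon^2/2+3\epsilon^2$. Hence $t\le6$ and $\Gamma\le3\epsilon^2$. By the definition of $t$ and part 2) of Lemma \ref{lem:info}, both bounds hold for $\Pi_A^n$, and so also for the smaller measure $1_A\Pi^n$. Let $A$ increase to $\cP$ and use monotone convergence. $\Box$

We now solve condition 1) under power laws. Let $\gamma>0$, $\lambda\ge0$, $0\le\beta\le1$ and $2\le q\le\infty$. Define $\kappa$ and $s$ by (\ref{s}), with the conventions that $K^0=1$ and that $(q-2)/(q-1)=1$ when $q=\infty$.

\begin{theorem}\label{th:power}
Suppose that, for some constant $L$,

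1) $J(u,\alpha)\le Lu^{-\gamma}\alpha^{-\lambda}$ for $0<u\le1$ and $0<\alpha\le1/2$;

2) $E_0\ell_P^2\le L\{K(P)^\beta+K(P)\}$ for all $P\in\cP$;

3) if $q<\infty$, there is a function $F\ge0$ with $E_0F^q<\infty$ and $E_0e^{\ell_P-F}\le1$ for all $P\in\cP$; if $q=\infty$, then $\ell_P\le L$ for all $P\in\cP$.

\noindent Put $\epsilon_n=n^{-1/s}$ if $\gamma\ne2+2\lambda$, and $\epsilon_n=\{(\log n)^\gamma/n\}^{1/s}$ otherwise. If $\bar\epsilon_n\rightarrow0$ and $\Pi(K\le\bar\epsilon_n^2)\ge e^{-n\bar\epsilon_n^2}$, then
\[
\cK_n+\cS_n=O(\epsilon_n^2+\bar\epsilon_n^2).
\]
\end{theorem}
\textit{Proof}. We first show that
\begin{equation}\label{psi}
\Psi(h)\le Ch^{1-1/q}\qquad(0<h\le1).
\end{equation}
If $q=\infty$, the pair $(L,0)$ is admissible. Otherwise take $F_b=(F-b/2)_+$. Then $E_0F_b\le Cb^{1-q}$, and $E_0\exp\{(\ell_P-b-F_b)_+\}\le1+e^{-b/2}$. The choice $b=h^{-1/q}$ gives (\ref{psi}).

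Let $\epsilon=\max(\bar\epsilon_n,M\epsilon_n)$ for a large constant $M$, and let $n$ be so large that $\epsilon\le1$. Constants below do not depend on $M$. Condition 2) of Theorem \ref{th:main} holds. Take $u_0=\epsilon^\kappa$, and choose $m$ with $\epsilon/40<u_m\le\epsilon/20$. At scale $u_l$ we use the exponent
\[
\alpha_l=(n\epsilon^2u_l^\gamma)^{-1/(1+\lambda)}.
\]
It is at most $1/2$ for large $M$, because $n\epsilon^{2+\gamma}\ge n\epsilon^s\ge M^s$. By condition 1), $H_l\le(1+L)\alpha_ln\epsilon^2$, and so
\begin{equation}\label{scale}
u_l\Big(\frac{H_l}n\Big)^{1/2}\le C\epsilon^2\Big(\frac{u_l^{2+2\lambda-\gamma}}{n\epsilon^{4+2\lambda}}\Big)^{1/(2+2\lambda)}.
\end{equation}
If $\gamma<2+2\lambda$, the right sides form a geometric sequence whose largest term is at $l=0$, where the ratio in parentheses equals $1/(n\epsilon^s)$. If $\gamma>2+2\lambda$, the largest term is at $l=m$, where the ratio is at most $C/(n\epsilon^s)$. If $\gamma=2+2\lambda$, there are $O(\log n)$ terms, each with ratio $1/(n\epsilon^s)\le M^{-s}(\log n)^{-\gamma}$. In all cases the sum of (\ref{scale}) over $l$ is at most $\eta\epsilon^2$, where $\eta=CM^{-s/(2+2\lambda)}$.

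In particular, $H_0/n\le\eta^2\epsilon^{4-2\kappa}$. With $v(x)=L(x^\beta+x)$, the inequality $\kappa\le\beta$ gives $\{v(\epsilon^2)H_0/n\}^{1/2}\le C\eta\epsilon^2$. The inequality $\kappa\le(q-2)/(q-1)$ is equivalent to $(4-2\kappa)(1-1/q)\ge2$, so (\ref{psi}) gives $\Psi(H_0/n)\le C\eta\epsilon^2$. Since $u_m^2\le\epsilon^2/400$, condition 1) of Theorem \ref{th:main} holds for large $M$. $\Box$

The inequality $E_0e^{\ell_P-F}\le1$ holds for any upper envelope $F$. Whatever the model, it also holds for $F=\{\log(p_0/p^*)\}_+$, since then $e^{\ell_P-F}\le p/p_0$. A moment of this single function is thus enough for condition 3).

\section{SHARPNESS OF THE RATES}

We show that each of the four parameters in (\ref{s}) reflects the actual behaviour of the posterior. The example is a normal regression in which the model, the prior and $P_0$ do not depend on $n$, and the prior mass condition holds with $\bar\epsilon_n=n^{-1/2}$.

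\begin{theorem}\label{th:lower}
Let $\gamma>0$, $\lambda\ge0$, $0\le\beta\le1$ and $2\le q\le\infty$, and let $\eta_n$ be any positive sequence tending to zero. There exist a countable normal regression model with regression functions taking values in $[0,1]$, a distribution $P_0$ and a prior such that

1) the minimizer $P^*$ is unique, $E_0\log(p_0/p^*)<\infty$ and $\Pi(\{P^*\})\ge1/2$;

2) the three conditions of Theorem \ref{th:power} hold;

3) along a subsequence, $\Pi^n(K\ge\eta_nn^{-2/s})\rightarrow1$ in probability.
\end{theorem}
\textit{Proof}. If $\gamma\ge2+2\lambda$, replace $\beta$ by 1 and $q$ by $\infty$. This strengthens the conditions and does not change $s$. We then have in all cases
\begin{equation}\label{s2}
s/2=\kappa(2+\gamma)/2+(1-\kappa)(2+\lambda).
\end{equation}
We speak of case A if $\kappa=\beta$, and of case B if $\kappa=(q-2)/(q-1)<\beta$.

\textit{The parameters}. Let $c_0\le1/10$ be an absolute constant, fixed below, and choose $g_0\ge2$ such that $\log(2g)\le c_0g$ for all $g\ge g_0$. The model consists of levels $j=1,2,\ldots$, chosen recursively starting from $r_0=n_0=1$. We often omit the subscript $j$. At level $j$ put $\zeta=r_{j-1}^2/4$, and for a small $x\in(0,1)$ define
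\[
r^2=\zeta x^\kappa,\qquad g=g_0x^{\kappa-1},\qquad B=\lceil g^\lambda r^{-\gamma}\rceil,\qquad n=\lceil g^2B/r^2\rceil,
\]
\[
D=c_0gB,\qquad\delta=D/n,\qquad a=2\sqrt\delta.
\]
Then $r_j\le r_{j-1}/2$, $r_j\le2^{-j}$, $a\le r$ and
\begin{equation}\label{delta}
c_0r^2/(2g)\le\delta\le c_0r^2/g.
\end{equation}
As $x\rightarrow0$ with $\zeta$ fixed, $\delta$ is of exact order $x$, $n$ is of exact order $x^{-s/2}$ by (\ref{s2}), and $D\rightarrow\infty$. We can therefore choose $x$ so small that $n_j>n_{j-1}$, the sequence $\delta_j$ decreases, and
\begin{equation}\label{choice}
\delta_j\ge\eta_{n_j}n_j^{-2/s},\qquad D_j\ge jn_{j-1}+j.
\end{equation}
In case A put $\sigma=1$ and $k=2$. In case B put $\sigma=g$, and let $k$ be the power of 2 in $[g,2g)$. In both cases put $w=r^2/\sigma^2$. Note that $B\log k\le D$ and $\sum_jw_j\le1/3$.

\textit{The model}. An observation is a pair $(Z,Y)$ with $Z$ uniform on $[0,1]$. Choose disjoint intervals $V_j\subset[0,1/2)$ of lengths $w_j$. Let $\xi$ be uniform on $[-1,1]$ and independent of $Z$. Under $P_0$, let $Y=1/2+\sigma_j\xi$ if $Z\in V_j$, and $Y=\xi$ if $Z$ lies in no $V_j$. Under $P_f$, let $Y$ given $Z$ be $N(f(Z),1)$.

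Divide $V_j$ into $B$ equal blocks, and each block into $k$ equal pieces. A function of level $j$ equals 1 on exactly one piece of each block, equals $a$ on $[1/2,1]$, and vanishes elsewhere. The prior spreads mass $e^{-D}$ uniformly over these $k^B$ functions. The mass left over from all levels, which exceeds $1/2$, goes to $f=0$, and we call the corresponding distribution $P^*$. For $f$ of level $j$,
\begin{equation}\label{ellf}
\ell_f=\sigma\xi f(Z)1_{\{Z\in V_j\}}+(a\xi-a^2/2)1_{\{Z\ge1/2\}}.
\end{equation}
Hence $K(P_f)=\delta_j>0$, and $P^*$ is the unique minimizer. The divergence $E_0\log(p_0/p^*)$ is finite because $p_0$ is bounded and $\sum_j\sigma_j^2w_j<\infty$.

\textit{The conditions of Theorem \ref{th:power}}. By (\ref{ellf}), $E_0\ell_f^2\le r^2/k+5\delta$. In case A, (\ref{delta}) gives $r^2\le(\zeta x)^\beta\le C\delta^\beta$. In case B it gives $r^2/k\le C\delta$. So condition 2) holds. The function $F=1+\sum_j\sigma_j1_{\{Z\in V_j\}}$ is an envelope, and it is bounded in case A. In case B we have $(1-\kappa)(q-2)=\kappa$, so that
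\[
\sigma^qw=g^{q-2}r^2=g_0^{q-2}\zeta\le g_0^{q-2}4^{-j}.
\]
Thus condition 3) holds.

For condition 1), fix $u\le1$. Put $P^*$ and all levels with $r_j\le u/4$ in one cell. If $j$ is the first such level, this cell lies in the bracket with endpoints
\[
\pm\Big(\sum_{i\ge j}\sigma_i1_{\{Z\in V_i\}}+2r_j1_{\{Z\ge1/2\}}\Big),
\]
whose size is at most $4r_j\le u$. At most $\log_2(4/u)$ levels remain. For each of them, let $k'$ be the smallest of $1,2,4,\ldots$ with $k'\ge\min(k,r^2/u^2)$. Arrange the pieces of each block in $k'$ equal groups, and put two functions in the same cell if they select the same group in every block. By (\ref{ellf}), each cell is a singleton or lies in a bracket of squared size at most $r^2/k'\le u^2$. Since $r/u>1/4$, the logarithm of the number of cells is at most
\[
B\log(1+2r^2/u^2)\le y:=CB(r/u)^{\gamma/(1+\lambda)}.
\]
The level contributes at most $e^{y-\alpha D}$ to the sum defining $J(u,\alpha)$, and
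\[
y-\alpha D\le y^{1+\lambda}(\alpha D)^{-\lambda}\le CBr^\gamma g^{-\lambda}u^{-\gamma}\alpha^{-\lambda}\le Cu^{-\gamma}\alpha^{-\lambda}.
\]
Summing over the remaining levels proves condition 1).

\textit{The posterior at $n=n_j$}. Let $T$ be the maximum of $\sum_{i\le n}\xi_if(Z_i)1_{\{Z_i\in V_j\}}$ over functions of level $j$. It is a sum over blocks, each block contributing the largest of the $k$ totals of the $\xi_i$ in its pieces. The expected number of observations in a block is $t=nw/B$, which lies between $g^2/\sigma^2$ and $2g^2/\sigma^2$.

Each block contributes at least $c\sqrt t$ in expectation, for an absolute constant $c\le1$. Indeed, in case A the expectation is $E_0|U|/2$, where $U$ is the difference of the two totals. Here $E_0U^2=t/3$ and $E_0U^4\le t^2$, so H\"older's inequality gives $E_0|U|\ge3^{-3/2}\sqrt t$. In case B we have $1\le t\le2$. The conditional expectation given the design is nonnegative, and it equals $1/4$ when the block contains exactly one observation, an event of probability at least $e^{-4}$. We fix $c_0=c/10$.

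Replacing $(Z_i,\xi_i)$ by an independent copy $(Z_i',\xi_i')$ changes $T$ by at most $1_{\{Z_i\in V_j\}}+1_{\{Z_i'\in V_j\}}$. The Efron-Stein inequality gives $\mathrm{var}(T)\le2Bt$. Hence, with probability at least $1-C/B$,
\[
\sigma T\ge c\sigma B\sqrt t/2\ge cgB/2=5D.
\]
The sum over the sample of the second term in (\ref{ellf}) has mean $-D$ and variance at most $5D$, so it exceeds $-2D$ with probability at least $1-5/D$. Both $B_j$ and $D_j$ tend to infinity. With probability tending to one, the maximizing function therefore satisfies
\[
R_n(P_f)\,\Pi(\{P_f\})\ge\exp(5D-2D-D-B\log k)\ge e^{D}.
\]
On the other hand, by (\ref{choice}), the contribution to $\int R_n\,d\Pi$ from $P^*$ and from all levels above $j$ is at most $1+\exp\{\sum_{i\le n}F(X_i)-jn\}$. This is at most 2 with probability at least $1-E_0F/j$. So the posterior mass of levels $1,\ldots,j$ tends to one in probability. On these levels $K\ge\delta_j$, and (\ref{choice}) completes the proof. $\Box$

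\section{EXAMPLES}

\textit{Regression with two moments}. Let $Y=f_0(Z)+e$, where $f_0$ is bounded, $E_0(e|Z)=0$ and $E_0(e^2|Z)\le C$. Fit a standard normal likelihood over a uniformly bounded class $\mathcal{G}$ that has $L_2$ bracketing entropy $O(u^{-\gamma})$ and contains a point $f^*$ nearest to $f_0$. Then
\[
2K(P_f)=\|f-f_0\|_2^2-\|f^*-f_0\|_2^2,\qquad|\ell_f-\ell_g|\le(|e|+C)|f-g|,
\]
so $\log N(u)=O(u^{-\gamma})$. If $\gamma>2$ and the prior mass condition holds with $\bar\epsilon_n=O(n^{-1/(2+\gamma)})$, Theorem \ref{th:entropy} gives
\[
E_0\int\|f-f_0\|_2^2\,d\Pi^n(f)\le\min_{f\in\mathcal{G}}\|f-f_0\|_2^2+O(n^{-2/(2+\gamma)}).
\]
The class need not be convex or contain $f_0$. It may be any subset of a Lipschitz ball on $[0,1]^k$ that is closed in the uniform norm, with $k\ge3$ and $\gamma=k$. For Student errors independent of $Z$, we have $E_0(p_f/p^*)^\alpha=\infty$ for all $\alpha>0$ and $f\ne f^*$, so no covering satisfying (\ref{alpha}) exists.

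Suppose instead that $\gamma<2$, that $\mathcal{G}$ is convex or contains $f_0$, and that $E_0|e|^q<\infty$. Then $2K(P_f)\ge\|f-f^*\|_2^2$, and Theorem \ref{th:power} applies with $\beta=1$, $\lambda=0$ and $s=2+\gamma+(2-\gamma)/(q-1)$.

\textit{A continuum of minimizers}. Let the model be $N(\vartheta,I_2)$ with $\vartheta$ uniform on the unit circle, and let $P_0=N(0,I_2)$. Every member is a minimizer, and $d$ is equivalent to the Euclidean distance between parameters. The posterior is a von Mises distribution with concentration $|\sum_iX_i|$, which is of order $\sqrt n$, and with a uniformly distributed mean direction. It does not converge to any fixed point, and its radius is of exact order $n^{-1/4}$. Thus the bound $\cS_n=O(n^{-1/2})$ in Theorem \ref{th:entropy} is attained in a model of dimension one.

\textit{Gaussian priors}. The parameter $\lambda$ allows us to treat these priors without truncating them to a sieve.

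\begin{proposition}\label{prop:gauss}
Let $W$ be a centred Gaussian element of a separable Banach space, with $\varphi(u)=-\log\mathrm{pr}(\|W\|\le u)=O(u^{-\gamma})$ as $u\rightarrow0$. Let $\Pi$ be the distribution of $P_W$, where $|\log p_w-\log p_{w'}|\le G\|w-w'\|$ for some function $G\in L_2(P_0)$. Then condition 1) of Theorem \ref{th:power} holds with $\lambda=\gamma/2$. Under conditions 2) and 3), its conclusion therefore holds with $s=4+\gamma-2\kappa$.
\end{proposition}
\textit{Proof}. Let $\mathbb{H}_1$ and $\mathbb{B}_1$ be the unit balls of the reproducing kernel Hilbert space and of the Banach space. Following van der Vaart \& van Zanten (2008), put $T_k=k\mathbb{H}_1+u\mathbb{B}_1$. The inequality of Borell (1975) states that $\mathrm{pr}(W\in T_k)\ge\Phi\{\Phi^{-1}(e^{-\varphi(u)})+k\}$, with $\Phi$ the standard normal distribution function. Hence $\mathrm{pr}(W\notin T_k)\le e^{-k^2/8}$ for $k\ge k_0=1+\lceil\{8\varphi(u)\}^{1/2}\rceil$.

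By Kuelbs \& Li (1993), for all $t,z>0$ the set $t\mathbb{H}_1$ is covered by $\exp\{t^2/2+\varphi(z)\}$ balls of radius $2z$. Taking $t=z^{-\gamma/2}$ and rescaling, we see that $T_k$ is covered by $\exp\{C(k/u)^{2\gamma/(2+\gamma)}\}$ balls of radius $2u$. Use these balls to partition $T_{k_0}$ and each $T_{k+1}\setminus T_k$, $k\ge k_0$. Each cell lies in a bracket of size at most $4u(E_0G^2)^{1/2}$, and
\[
\sum_j\Pi(A_j)^\alpha\le e^{Cu^{-\gamma}}+\sum_{k\ge1}\exp\{C(k/u)^{2\gamma/(2+\gamma)}-\alpha k^2/8\}.
\]
By Young's inequality the last exponent is at most $C(\alpha u^2)^{-\gamma/2}-\alpha k^2/16$. The logarithm of the right side is therefore at most $Cu^{-\gamma}\alpha^{-\gamma/2}$. Rescaling $u$ by a constant finishes the proof. $\Box$

\section{DISCUSSION}

An $\alpha$-covering controls both the fluctuations between distant parts of the model and the fluctuations inside a small cell, and it uses one exponent for both purposes. Lemma \ref{lem:mart} separates the scales. Inside a cell of size $u$, integration against the prior costs only a multiple of $u^2$ per observation, whatever the true distribution. The coarser scales contribute an entropy sum. When $\gamma>2+2\lambda$ the finest scale dominates, and the usual rate survives. When $\gamma<2+2\lambda$ the coarsest scale dominates, and Theorem \ref{th:lower} shows that the resulting loss can occur. Formula (\ref{s}) also shows that heavy tails and a weak variance condition act in the same way: having only $q$ moments has the effect of $\beta=(q-2)/(q-1)$.

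Lian (2007) looked for a problem in which a martingale argument improves on the theorem of Kleijn \& van der Vaart (2006). The regression example is such a problem, although our martingale is not Walker's. Our results do not contain the earlier theorems. We require square integrable log likelihood ratios and, except in the bounded case of Theorem \ref{th:entropy}, brackets. Also, our conclusions are bounds in expectation, which give the rate with an arbitrary $M_n\rightarrow\infty$ in place of a large constant.

The sharpness in Theorem \ref{th:lower} concerns the excess divergence, in the worst case over the stated conditions. A particular prior may do better. We have not shown that the exponent in Proposition \ref{prop:gauss} is attained by a Gaussian prior, or that the logarithm at $\gamma=2+2\lambda$ is needed.

\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

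Aminian, G., Bu, Y., Toni, L., Rodrigues, M. \& Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. \textit{Adv. Neural Inf. Process. Syst.} \textbf{34}.

Asadi, A. R., Abbe, E. \& Verd\'u, S. (2018). Chaining mutual information and tightening generalization bounds. \textit{Adv. Neural Inf. Process. Syst.} \textbf{31}.

Audibert, J.-Y. \& Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. \textit{J. Mach. Learn. Res.} \textbf{8}, 863--89.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \textit{Ann. Math. Statist.} \textbf{37}, 51--8.

Birg\'e, L. \& Massart, P. (1993). Rates of convergence for minimum contrast estimators. \textit{Probab. Theory Relat. Fields} \textbf{97}, 113--50.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. \textit{Invent. Math.} \textbf{30}, 207--16.

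Bu, Y., Zou, S. \& Veeravalli, V. V. (2020). Tightening mutual information-based bounds on generalization error. \textit{IEEE J. Sel. Areas Inf. Theory} \textbf{1}, 121--30.

Ghosal, S., Ghosh, J. K. \& van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \textit{Ann. Statist.} \textbf{28}, 500--31.

Gr\"unwald, P. \& Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. \textit{Mach. Learn.} \textbf{66}, 119--49.

Gr\"unwald, P. D. \& Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \textit{J. Mach. Learn. Res.} \textbf{21}(56), 1--80.

Han, Q. \& Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \textit{Ann. Statist.} \textbf{47}, 2286--319.

Kleijn, B. J. K. \& van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \textit{Ann. Statist.} \textbf{34}, 837--77.

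Kuchibhotla, A. K. \& Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. \textit{Ann. Statist.} \textbf{50}, 277--302.

Kuelbs, J. \& Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. \textit{J. Funct. Anal.} \textbf{116}, 133--57.

Lian, H. (2007). On rates of convergence for posterior distributions under misspecification. arXiv preprint.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \textit{Ann. Probab.} \textbf{15}, 897--919.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. \textit{Electron. J. Statist.} \textbf{3}, 1039--74.

Shen, X. \& Wasserman, L. (2001). Rates of convergence of posterior distributions. \textit{Ann. Statist.} \textbf{29}, 687--714.

Syring, N. \& Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. \textit{Bernoulli} \textbf{29}, 1080--108.

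Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \textit{Ann. Statist.} \textbf{32}, 135--66.

van der Vaart, A. W. \& van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \textit{Ann. Statist.} \textbf{36}, 1435--63.

Walker, S. (2003). On sufficient conditions for Bayesian consistency. \textit{Biometrika} \textbf{90}, 482--8.

Walker, S. (2004). New approaches to Bayesian consistency. \textit{Ann. Statist.} \textbf{32}, 2028--43.

Xing, Y. \& Ranneby, B. (2009). Sufficient conditions for Bayesian consistency. \textit{J. Statist. Plann. Inference} \textbf{139}, 2479--89.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \textit{Ann. Statist.} \textbf{34}, 2180--210.

\endgroup

\end{document}
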